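# How Much Request History Can a Cache Learn to Use? A Channel-Capacity Threshold for Peak-Limited Popularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station fills caches from a library of $N$ files whose popularity may change arbitrarily between time slots. It sees the requests of the last $H$ slots and $n=o(N)$ requests of the current slot. Its offloading loss is compared with that of the best policy that knows all past and present popularities but cannot read file names. Request histories of different files are assumed independent given the popularities, and the current peak-to-mean popularity ratio is bounded. For Poisson or Bernoulli requests with a fixed peak rate, a sharp threshold occurs at $H=(\ln n)/C$ as $n\to\infty$. Here $C$ is the Shannon capacity of the channel from a file's request rate to its request count. Below the threshold, an explicit policy has a vanishing gap, whatever the cache size. Above it, no policy has an asymptotically smaller worst-case gap than one that ignores the data. The threshold follows from nonasymptotic bounds for general request models. For peak-limited, label-symmetric, $\beta$-mixing Poisson traffic of constant total rate, the same policy asymptotically does as well as the optimal long-run policy with unlimited memory. Neither stationarity nor slow drift is required.

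## I. Introduction

Caches at small base stations (sBSs) relieve the backhaul only if they hold the files about to be requested. In a small cell, a typical file receives a handful of requests before its popularity changes, so its own request frequency is a poor guide [2]. There are many files, however. The base station (BS) can try to learn from the whole library what a given request history predicts, as learned caching systems do in practice [3].

Bharath, Nagananda, Gündüz and Poor [1] posed the problem of minimizing the offloading loss *conditioned on past requests*, for non-stationary and dependent popularity. Because the conditional probabilities are hard to estimate, they analyzed the unconditional loss and left the conditional one for future work. Their bound grows with the library size and with the drift. Leconte et al. [2] obtained an asymptotically optimal conditional policy for a known shot-noise model. No-regret policies need no model, but they compete with a fixed placement [4] or a finite-state prefetcher [5]. Their worst-case guarantees need many more requests than the cache has places.

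We ask how long a history a model-free policy can exploit optimally. The benchmark knows the workload and is restricted only by being unable to read file names. It comes from compound decision theory [6], [7], and it has also been used for distribution estimation [8]. Our findings concern popularity with a bounded peak-to-mean ratio, histories that are independent across files given the popularities, and $n=o(N)$ current requests.

1. For any known family of request models, learnability is governed by the probability of identifying one of about $n$ files from its history. When this probability is small, the benchmark can be matched. When it is near one, the data are useless in the worst case. The two bounds differ by the logarithm of the size of an approximating dictionary.
2. For peak-limited Poisson and Bernoulli requests, the learnable history length is $(\ln n)/C$, with a transition window of width $O(\sqrt{\ln n})$. For short slots, this is the time in which a file at the peak rate collects $e\ln n$ requests.
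3. For label-symmetric Poisson traffic of constant total rate, $\beta$-mixing suffices to attain the optimal long-run conditional loss of [1] as $N\to\infty$. The policy refreshes once per slot, after a vanishing fraction of that slot's requests.

The closest statistical results concern empirical Bayes estimation [9]. Sharp regret rates are known for one Poisson count per item [10]. The bound of [11] for $H$ counts per item has order $(\ln n/\ln\ln n)^{H+1}/n$, up to factors exponential in $H$, and is vacuous when $H$ is proportional to $\ln n$. Han and Niles-Weed [12] compare label-blind and item-by-item rules through the $\chi^2$ capacity. Our Lemma 2 is much weaker for a fixed channel, but it remains informative up to the Shannon capacity.

Capacity is already known to govern the approximation of channel output distributions [13], and mutual information governs database alignment [14]. Those results motivate the present one. Our estimator is Newton's predictive recursion [15], which was applied to empirical Bayes in [16] and analyzed as Soft-Bayes in [17]. What we add is that it attains the capacity threshold against the label-blind benchmark, and that no policy passes this threshold.

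Sections II and III describe the model and the problem. Section IV gives the general bounds, and Section V derives the threshold. Section VI treats the long-run problem, and Section VII concludes. Information is measured in nats, and $\mathrm{TV}(P,P')=\frac12\|P-P'\|_1$.

## II. System Model

As in [1], the sBSs form a Poisson point process, and a user can reach $\mu$ of them on average. Under random caching, each sBS draws $M$ file indices independently from a distribution $\pi$. A request for file $i$ then misses with probability

$$g(\pi_i)=\exp\{-\mu[1-(1-\pi_i)^M]\}.\tag{1}$$

We describe a placement by its vector $v\in[0,1]^N$ of miss probabilities, and write $\mathcal V$ for the set of attainable vectors. We use only that $\mathcal V$ is compact and closed under permutations of the files. Besides (1), this covers a single cache and the geographic placement of [18].

Under a popularity profile $p$, the offloading loss is $\langle p,v\rangle$, where we omit the constant transmission time of [1]. Its minimum

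$$V(p)=\min_{v\in\mathcal V}\langle p,v\rangle$$

is concave and symmetric. For probability vectors, $|V(p)-V(p')|\le\mathrm{TV}(p,p')$.

### A. User Request Model

Let $X_i$ be the history of file $i$ over the last $H$ slots, for example its vector of request counts. It takes values in a countable set and has law $W_i$. Let $p$ be the popularity profile of the current slot. We call $\omega=(W_i,p_i)_{i\le N}$ the *workload*.

The BS observes $X_1,\dots,X_N$. It also observes $n$ *fresh* requests drawn from $p$, where $2\le n\le N$. Given the workload, all these observations are independent, as they are for Poisson arrivals.

**Assumption 1.** Every $W_i$ belongs to a known family $\mathcal W$, and $p_i\le\kappa/N$ for every $i$.

To avoid rounding, $\kappa\ge2$ is an integer dividing $N$. Nothing is assumed about the relation between $p_i$ and $W_i$. The workload may itself be random, with arbitrary dependence across files and slots.

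## III. Problem Statement

A policy $A$ maps the observations, possibly at random, to a placement $v\in\mathcal V$. Its loss is $\mathcal T(A,\omega)=\mathbb E\langle p,v\rangle$.

A policy is *label-blind* if renaming the files in its input renames them in its output, in distribution. With random tie-breaking, this includes the rule of [1] and all frequency or recency rules applied to the window. Let $\mathcal T^*(\omega)$ be the infimum of the loss over label-blind policies, which may be tailored to $\omega$. Define the offloading loss gap and its minimax value by

$$\Delta(A,\omega)=\mathcal T(A,\omega)-\mathcal T^*(\omega),\qquad \Delta^*=\inf_A\sup_\omega\Delta(A,\omega).$$

The infimum is over all policies, and the supremum is over workloads satisfying Assumption 1.

This benchmark captures the conditional loss of [1]. Suppose that $\omega$ is random and that its law is *label-symmetric*, meaning invariant under renaming the files. A BS that knows this law achieves at best $\mathbb E\,V(\mathbb E[p\mid\text{observations}])$. Its optimal policy can be made label-blind by a preliminary random renaming, so this optimum is at least $\mathbb E\,\mathcal T^*(\omega)$. Equality holds when the law is that of one workload renamed uniformly at random. Hence $\Delta^*$ is also the minimax gap to the optimal conditional loss over label-symmetric laws.

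Let $u$ be uniform on all files, and let $p^\circ$ be uniform on $N/\kappa$ files. For $y\in[0,1]$, put

$$\Gamma(y)=V(u)-V\big((1-y)u+yp^\circ\big).$$

A policy that ignores the data achieves $V(u)$ by randomly permuting the placement optimal for $u$. Every admissible $p$ is a convex combination of permutations of $p^\circ$, so $\mathcal T^*(\omega)\ge V(p)\ge V(p^\circ)$. Therefore

$$\Delta^*\le\Gamma(1).\tag{2}$$

For random caching, convexity of $g$ gives $\Gamma(1)=g(1/N)-g(\kappa/N)$. This has a positive limit when $\mu$ and $\kappa$ are fixed and $M/N$ has a positive limit.

## IV. Main Results

Both bounds are expressed through one quantity.

**Definition 1 (Identification probability).** For an integer $L\ge1$, let

$$s(L)=\sup_{W^{(1)},\dots,W^{(L)}\in\mathcal W}\ \frac1L\sum_x\max_{l\le L}W^{(l)}(x).$$

This is the largest probability of correctly naming one of $L$ equally likely files from its history. Equivalently, it is the best success probability of a code with $L$ words for the channel $\mathcal W$. We have $s(L)\ge1/L$, and $Ls(L)$ is nondecreasing. Discarding the worst codewords shows that $s(L)$ is nonincreasing.

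Fix a finite dictionary $\mathcal D\subset\mathcal W$ and $\varepsilon\in[0,1]$ such that every $W\in\mathcal W$ is within total variation $\varepsilon$ of a mixture of elements of $\mathcal D$. Given histories $Z_1,\dots,Z_n$, start from the uniform weights $w_1$ on $\mathcal D$ and compute

$$\hat S_l=\sum_{W\in\mathcal D}w_l(W)\,W,\qquad w_{l+1}(W)=w_l(W)\Big(1-\frac1L+\frac{W(Z_l)}{L\,\hat S_l(Z_l)}\Big).\tag{3}$$

The weights are left unchanged if $\hat S_l(Z_l)=0$. The output is $\hat S=\frac1n\sum_{l\le n}\hat S_l$.

**The policy $A_L$.**

1. Rename the files uniformly at random.
2. Apply (3) to the histories of the $n$ freshly requested files, with repetitions. Call the output $\hat R$.
3. Apply (3) to the histories of $n$ files drawn uniformly with replacement. Call the output $\hat P$.
4. Put $\hat f=\min\{\kappa,\hat R/\hat P\}$, with $\hat f=\kappa$ where $\hat P=0$. Set $\hat p_i=\hat f(X_i)/N$, and choose $v\in\mathcal V$ minimizing $\langle\hat p,v\rangle$.

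A file thus scores highly when its history is more typical of the files just requested than of the library as a whole.

**Theorem 1.** *Let $2\le L\le N$. Every workload satisfying Assumption 1 has*

$$\Delta(A_L,\omega)\le\mathcal E:=25\kappa\left[s(L)^{1/4}+\sqrt{\frac{L\ln|\mathcal D|}{n}}+\sqrt{\frac nN}+\sqrt\varepsilon\right].\tag{4}$$

*More generally, suppose that at most $\varepsilon N$ of the laws $W_i$ lie outside $\mathcal W$, and that the files with $p_i>\kappa/N$ have total popularity $\tau$. Then $\Delta(A_L,\omega)\le\mathcal E+10\sqrt\tau$.*

*Proof.* See Appendix A.

**Theorem 2.** *For every multiple $L\le N$ of $\kappa$,*

$$\Delta^*\ge\Gamma\big(s(L)^2\big)-2\kappa\Big(\frac nL+\frac LN\Big).\tag{5}$$

*Proof.* See Appendix B.

**Remarks:**

1. Let $\kappa$ be fixed, $n=o(N)$ and $\varepsilon\to0$. The gap vanishes if $s(L)\to0$ for some $L=o(n/\ln|\mathcal D|)$. It approaches the data-free bound (2) if $s(L)\to1$ for some $n\ll L\ll N$. A history that identifies a file acts as its name, and the benchmark can then look up the file's popularity.
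2. The cache size does not appear in (4), and a larger library only improves the bound. The number of fresh requests may be far smaller than $M$.
3. If the placement is used $T$ slots later under a profile $p'$, every policy's loss changes by at most $\mathrm{TV}(p,p')$. The gap then increases by at most $\|p-p'\|_1$.
4. The policy uses $O(N|\mathcal D|)$ likelihood evaluations and one placement optimization.

## V. Bernoulli and Poisson Requests

Let each file have an arbitrary rate $\theta\in[0,b]$ in each past slot, where $b>0$. Given the rates, the observations in different slots are independent with laws $K_\theta$. Thus

$$\mathcal W=\{K_{\theta_1}\otimes\dots\otimes K_{\theta_H}:\ \theta_t\in[0,b]\}.$$

We take $K_\theta$ to be Bernoulli with mean $\theta$, in which case $b\le1$, or Poisson with mean $\theta$. Let $C>0$ be the Shannon capacity of the channel $\theta\mapsto K_\theta$ on $[0,b]$.

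**Theorem 3.** *In either model, under Assumption 1, put*

$$z=\frac{\ln n-HC}{\sqrt{H+\ln n}}.$$

*There are constants $c_1,c_2>0$, depending only on $b$ and $\kappa$, such that with $\rho=c_1\big(e^{-c_2z^2}+\sqrt{n/N}\big)$,*

$$\Delta^*\le\rho\quad\text{if } z\ge0,\qquad\qquad \Gamma(1)-\rho\le\Delta^*\le\Gamma(1)\quad\text{if } z\le0.$$

*The first bound is attained by a policy $A_L$.*

*Proof.* Below, $c$ and $c'$ denote positive constants that depend only on $b$ and $\kappa$ and may change between lines. By enlarging $c_1$, we may assume $|z|\ge1$.

There is a capacity-achieving input law $\nu$, and its output law $Q$ satisfies $D(K_\theta\|Q)\le C$ for all $\theta\in[0,b]$; see [19], [20]. Let $\imath=\ln(K_\theta(X)/Q(X))$ with $X\sim K_\theta$. Then $\mathbb Ee^{-\imath}\le1$.

Also $\mathbb Ee^{\imath}=\sum_xK_\theta(x)^2/Q(x)\le c$ uniformly in $\theta$. In the Bernoulli model, this holds because $Q$ has full support. In the Poisson model, $\nu$ charges some interval $[\theta_0,b]$ with $\theta_0>0$, so $Q(x)\ge c'\theta_0^x/x!$. Taylor's formula now gives

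$$\mathbb Ee^{\lambda\imath}\le\exp(\lambda\mathbb E\imath+c\lambda^2)\qquad\text{for }|\lambda|\le1/2.$$

Let $\imath_H$ be the sum of $\imath$ over the $H$ slots, and put $y=|\ln n-HC|/3$. Note that $y\ge c'z^2$. Chernoff's bound gives

$$\Pr\{\imath_H>HC+y\}\le e^{-c'y^2/(H+y)}\le e^{-cz^2}\tag{6}$$

for every rate sequence. The same bound holds for $\Pr\{\imath_H\le HC-y\}$ when the rates are i.i.d. with law $\nu$.

*Case $z\ge1$.* Take $L=\lceil ne^{-y}\rceil$, so that $2\le L\le n$. For any code and any $B>0$,

$$\max_lW^{(l)}\le BQ^{\otimes H}+\sum_lW^{(l)}\mathbf 1\{W^{(l)}>BQ^{\otimes H}\}.$$

With $B=e^{HC+y}=ne^{-2y}$, this and (6) give $s(L)\le e^{-y}+e^{-cz^2}$.

In the Bernoulli model, let $\mathcal D$ use the rates $\{0,b\}$, so that $\varepsilon=0$. In the Poisson model, use a grid of spacing at most $1/(nH)$. Since $\mathrm{TV}(K_\theta,K_{\theta'})\le|\theta-\theta'|$, we may take $\varepsilon=1/n\le e^{-y}$.

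Here $H\le(\ln n)/C$ and $3y\ge\sqrt{\ln n}$. Hence $\ln|\mathcal D|\le c\ln^2n\le c'y^4$, and $L\ln|\mathcal D|/n\le ce^{-y/2}$. Substituting in (4) gives $\mathcal E\le\rho$.

*Case $z\le-1$.* Let $L$ be the least multiple of $\kappa$ that is at least $\min\{ne^y,\sqrt{nN}\}$. Then $L\le N$ and

$$n/L+L/N\le e^{-y}+c\sqrt{n/N}.$$

Shannon's random coding bound [21] states that $1-s(L)\le\Pr\{\imath_H\le\ln B\}+L/B$ for every $B>0$, with rates i.i.d. from $\nu$. Taking $B=e^{HC-y}=ne^{2y}$ yields $1-s(L)\le c'e^{-cz^2}$. Finally, $\Gamma(s^2)\ge\Gamma(1)-2(1-s)$, so (2) and (5) complete the proof. $\blacksquare$

### A. Bernoulli request model

This model describes a BS that stores one bit per file and slot, recording whether the file was requested. The channel is a Z-channel, with capacity

$$C_{\rm B}(b)=\ln\big(1+b(1-b)^{(1-b)/b}\big).$$

The dictionary has $2^H$ elements. Below the threshold, its size is therefore polynomial in $n$ for fixed $b$.

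For small $b$, a history can have entropy about $b\ln(e/b)$ per slot, whereas $C_{\rm B}(b)\sim b/e$. The policy thus remains optimal at lengths where almost no file shares its history with a training sample.

### B. Poisson request model

For $\theta\le b$,

$$D(K_\theta\|K_{b/e})=\theta\ln(\theta/b)+b/e\le b/e.$$

Recording only whether a count is positive gives a Z-channel. Consequently,

$$C_{\rm B}(1-e^{-b})\le C_{\rm P}(b)\le b/e,$$

and $C_{\rm P}(b)/b\to1/e$ as $b\to0$. This limit is the classical capacity of the peak-limited photon channel [22].

A file at the peak rate receives $bH$ requests in the window on average. Fix $\xi>0$, and let $n\to\infty$ with $n=o(N)$. By Theorem 3, the gap vanishes whenever $bH\le(1-\xi)\,e\ln n$. For every sufficiently small fixed $b$, the minimax gap is $\Gamma(1)-o(1)$ whenever $bH\ge(1+\xi)\,e\ln n$.

## VI. Cache Update Algorithm and Long-Run Performance

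We now turn to the long-run objective of [1], whose benchmark remembers the entire past. Let $(p(t))_{t\ge1}$ be a random popularity process with a label-symmetric law and $p_i(t)\le\kappa/N$. Each slot contains a Poisson number of requests with mean $r=bN/\kappa$. Given the popularity process, the counts $Y_{i,t}$ are independent Poisson variables with means $rp_i(t)\le b$.

Write $Y_t=(Y_{i,t})_i$. The optimal conditional loss in slot $t$ is

$$\mathcal T_t^*=\mathbb E\,V\big(\mathbb E[p(t)\mid Y_1,\dots,Y_{t-1}]\big).$$

In each slot $t>H$, the BS proceeds as follows.

1. Wait for the first $n$ requests of the slot. We charge all of them as misses.
2. Run $A_L$ on these requests and the counts of the last $H$ slots.
3. Keep the resulting placement until the slot ends.

Let $\mathcal T_t$ be the expected number of misses in slot $t$, divided by $r$. Let $\beta(a)$ be the supremum over $t$ of the total variation distance between the law of $(Y_{\le t},Y_{\ge t+a})$ and the product of its marginals. If the files' count processes are independent, $\beta$ may instead be the coefficient of a single file.

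**Theorem 4.** *In this model, for every integer $1\le a\le H$,*

$$\limsup_{m\to\infty}\frac1m\sum_{t\le m}(\mathcal T_t-\mathcal T_t^*)\le\mathcal E+\frac{\kappa n}{bN}+c\,\kappa\Big(\frac aH+\beta(a)^{1/4}\Big)^{1/3},$$

*where $c$ depends only on $b$.*

*Proof.* See Appendix C.

Take $n=\lfloor\sqrt N\rfloor$ and $H=\lfloor(\ln n)/(2C)\rfloor$, with $L$ and $\mathcal D$ as in the proof of Theorem 3. For fixed $b$ and $\kappa$, the bound with $a=\lceil\sqrt H\rceil$ tends to zero as $N\to\infty$. The convergence is uniform over all laws whose mixing coefficients lie below a given sequence tending to zero. The algorithm does not use that sequence, and no drift term appears.

## VII. Concluding Remarks

Under peak-limited popularity, a cache can learn to use a request history optimally as long as the history does not single out its file among about $n$ candidates. For memoryless Poisson and Bernoulli requests, Shannon capacity locates this boundary exactly. In the traffic model of Section VI, mixing makes a window below the boundary asymptotically as useful as the entire past.

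The threshold is a worst-case statement, and structured workloads may permit longer windows. Very popular files are covered only through the error terms $\tau$ and $\varepsilon$ of Theorem 1. The exponents in our bounds have not been optimized. The Poisson dictionary has quasi-polynomial size, and we do not give a polynomial-time policy for that model.

## Appendix A: Proof of Theorem 1

The first lemma controls the recursion (3). The relative entropy potential is the usual one for this recursion [17].

**Lemma 1.** *Let $S=\sum_{W\in\mathcal D}w^*(W)W$ be a mixture. Let $(Z_l)$ be adapted to a filtration $(\mathcal F_l)$ with $\mathcal F_0$ trivial. Suppose that the law $S_l$ of $Z_l$ given $\mathcal F_{l-1}$ always satisfies $\mathrm{TV}(S_l,S)\le\alpha$. Then*

$$\mathbb E\|\hat S-S_1\|_1\le6\sqrt\zeta,\qquad\text{where }\ \zeta=\frac{L\ln|\mathcal D|}{n}+s(L)+\alpha.$$

*Proof.* Put $s=s(L)$ and $\eta=1/L\le s$. We may assume $\zeta\le1$.

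We first build an envelope $F$. Start from $F=0$. While some $W\in\mathcal D$ has $\sum_x(W-F)_+>s$, replace $F$ by $\max(F,W)$. Each step adds mass greater than $s$, so Definition 1 rules out $L$ steps. At termination,

$$\sum_xF\le Ls,\qquad\sum_x(W-F)_+\le s\quad\text{for all }W\in\mathcal D.$$

Define

$$W'=\min(W,F),\quad S'=\sum_Ww^*(W)W',\quad T_l=\min(S_l,S'),\quad G_l=\hat S_l+\eta F.$$

Then $T_l\le S$, $\|S-T_l\|_1\le s+\alpha$ and $\sum_xG_l\le1+s\le2$.

Use the inequalities $1-\eta+\eta x\ge(1-\eta)(1+\eta x)$ and $\ln(1+x)\ge x/(1+x)$ for $x\ge0$. They give

$$\ln\Big(1-\eta+\eta\frac{W}{\hat S_l}\Big)\ge\ln(1-\eta)+\eta\frac{W'}{G_l}.$$

Hence the potential $\Phi_l=D(w^*\|w_l)$ satisfies

$$\mathbb E[\Phi_l-\Phi_{l+1}\mid\mathcal F_{l-1}]\ge-\eta-\eta^2+\eta\sum_x\frac{T_l^2}{G_l}.$$

Here $0/0=0$. Points with $\hat S_l=0$ cause no difficulty, because $S'=0$ there and the weights do not change. By the Cauchy–Schwarz inequality,

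$$\sum_x\frac{T_l^2}{G_l}=\sum_x\frac{(T_l-G_l)^2}{G_l}+2\sum_xT_l-\sum_xG_l\ge\tfrac12\|T_l-G_l\|_1^2+1-3s-2\alpha.$$

Since $\Phi_1\le\ln|\mathcal D|$ and $\Phi_{n+1}\ge0$, summing over $l$ yields

$$\frac1n\sum_l\mathbb E\|T_l-G_l\|_1^2\le\frac{2L\ln|\mathcal D|}{n}+8s+4\alpha\le8\zeta.$$

The triangle inequality gives $\|\hat S_l-S_1\|_1\le\|T_l-G_l\|_1+2s+3\alpha$. Averaging over $l$ gives $\mathbb E\|\hat S-S_1\|_1\le\sqrt{8\zeta}+3\zeta\le6\sqrt\zeta$. $\blacksquare$

The second lemma shows that, when files are hard to identify, the benchmark learns little about one file from the histories of the others. It uses the soft-covering estimate of channel resolvability [23], adapted to sampling without replacement.

**Lemma 2.** *Let $W_1,\dots,W_m\in\mathcal W$ and $y_1,\dots,y_m\in[0,1]$. Let $\sigma$ be a uniform permutation and, given $\sigma$, let $X_i\sim W_{\sigma(i)}$ independently. With $f=\sum_jy_jW_j/\sum_jW_j$,*

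$$\frac1m\sum_i\mathbb E\Big|\mathbb E[y_{\sigma(i)}\mid X_1,\dots,X_m]-f(X_i)\Big|\le(2s(m))^{1/4}.$$

*Proof.* The case $m=1$ is trivial. Attach to each $i$ a conditionally independent bit $B_i$ with mean $y_{\sigma(i)}$, and put $Z_i=(X_i,B_i)$. Let $\tilde W_j=W_j\otimes\mathrm{Bern}(y_j)$ and $\bar W=\frac1m\sum_j\tilde W_j$. Let $D_0$ be the relative entropy of the law of $(Z_1,\dots,Z_m)$ with respect to $\bar W^{\otimes m}$.

Under $\bar W^{\otimes m}$, the bits are independent given the histories, with means $f(X_i)$. Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. The chain rule and Pinsker's inequality therefore give

$$D_0\ge2\sum_i\mathbb E\big(\mathbb E[y_{\sigma(i)}\mid X_1,\dots,X_m]-f(X_i)\big)^2.\tag{7}$$

For an upper bound, apply the chain rule in the order $Z_1,\dots,Z_m$. In the $i$th term, condition also on $\sigma(1),\dots,\sigma(i-1)$. By convexity, this can only increase the term. Thus

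$$D_0\le\sum_{q=1}^m\mathbb E\,D\Big(\frac1q\sum_{j\in I_q}\tilde W_j\,\Big\|\,\bar W\Big),$$

where $I_q$ is a uniform subset of size $q$.

Choose $J$ uniformly in $I_q$, and draw $Z\sim\tilde W_J$. Given $(J,Z)$, the other $q-1$ members contribute at most $\frac{q-1}{m-1}m\bar W(Z)\le q\bar W(Z)$ in expectation to $\sum_{j\in I_q}\tilde W_j(Z)$. By Jensen's inequality and $\ln(1+x)\le\sqrt x$, the $q$th term is at most

$$\mathbb E\ln\Big(1+\frac{\tilde W_J(Z)}{q\bar W(Z)}\Big)\le\Big(\frac1q\,\mathbb E\frac{\tilde W_J(Z)}{\bar W(Z)}\Big)^{1/2}.$$

Moreover,

$$\mathbb E\frac{\tilde W_J(Z)}{\bar W(Z)}=\sum_z\frac{\sum_j\tilde W_j(z)^2}{\sum_j\tilde W_j(z)}\le\sum_z\max_j\tilde W_j(z)\le2m\,s(m).$$

Summing over $q$ gives $D_0\le2m\sqrt{2s(m)}$. Combining this with (7) and the Cauchy–Schwarz inequality proves the lemma. $\blacksquare$

We now prove the general form of Theorem 1. Let $\sigma$ be a uniform permutation, and let label $i$ carry the pair $(W_{\sigma(i)},p_{\sigma(i)})$. This is step 1 of $A_L$, and it does not change the loss of any label-blind policy. For use in Appendix C, we let the competitor also know $\sigma(1),\dots,\sigma(k)$. Theorem 1 is the case $k=0$.

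Let $U$ consist of the labels used in steps 2 and 3, the labels of files violating Assumption 1, and the labels $1,\dots,k$. With $\phi=(2n+k)/N+\varepsilon+\tau/\kappa$,

$$|U|\le\phi N,\qquad\sum_{i\in U}p_{\sigma(i)}\le\kappa\phi.$$

Let $\mathcal G_0$ be generated by the two lists of training labels, the set $U$, and $(\sigma(i),X_i)_{i\in U}$. Let $\mathcal G$ contain in addition all remaining histories, and put $\bar p_i=\mathbb E[p_{\sigma(i)}\mid\mathcal G]$.

Every competitor has loss at least $\mathbb EV(\bar p)$. Let $\hat v$ be our placement, and let $v^*$ be optimal for $\bar p$. Since $\hat v$ is optimal for $\hat p$,

$$\langle\bar p,\hat v-v^*\rangle\le\langle\bar p-\hat p,\hat v-v^*\rangle\le\|\bar p-\hat p\|_1.$$

It remains to bound $\mathbb E\|\bar p-\hat p\|_1$. The labels in $U$ contribute at most $2\kappa\phi$.

The likelihood of the data in $\mathcal G_0$ involves $\sigma$ only on $U$. Given $\mathcal G_0$, the remaining $m=N-|U|$ labels are therefore assigned uniformly to the remaining files, and their histories are conditionally independent given that assignment. Define

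$$R_U=\sum_{j\notin\sigma(U)}p_jW_j,\qquad P_U=\frac1N\sum_{j\notin\sigma(U)}W_j,\qquad f_U=\frac{R_U}{P_U}\le\kappa.$$

Apply Lemma 2 with $y_j=Np_j/\kappa$. Since $ms(m)\le Ns(N)\le Ns(L)$,

$$\mathbb E\Big[\sum_{i\notin U}\Big|\bar p_i-\frac{f_U(X_i)}N\Big|\ \Big|\ \mathcal G_0\Big]\le\frac{\kappa m}N(2s(m))^{1/4}\le\kappa(2s(L))^{1/4}.\tag{8}$$

If $m=0$, the sum is empty and the final bound still holds.

The function $\hat f$ is $\mathcal G_0$-measurable, so

$$\mathbb E\Big[\frac1N\sum_{i\notin U}|f_U-\hat f|(X_i)\ \Big|\ \mathcal G_0\Big]=\sum_x|R_U-\hat fP_U|\le\|R_U-\hat R\|_1+\kappa\|P_U-\hat P\|_1.\tag{9}$$

To check the inequality, use $\hat R=\hat f\hat P$ where $\hat f<\kappa$. Where $\hat f=\kappa$, use $0\le\kappa P_U-R_U\le\kappa(P_U-\hat P)+\hat R-R_U$.

Let $R=\sum_jp_jW_j$ and $P=\frac1N\sum_jW_j$. Replacing $R_U$ and $P_U$ by $R$ and $P$ in (9) costs at most $2\kappa\phi$.

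For each $W_j\in\mathcal W$, choose a mixture $S^{(j)}$ of $\mathcal D$ within total variation $\varepsilon$. For the other files, choose any mixture. In step 2, condition on the previously requested files and their histories. A file $j$ not yet requested still has a history of law $W_j$. Hence Lemma 1 applies with

$$S=\sum_jp_jS^{(j)},\qquad S_1=R,\qquad\alpha=\tau+\kappa(2\varepsilon+n/N).$$

In step 3, it applies with $S=\frac1N\sum_jS^{(j)}$, $S_1=P$ and $\alpha=2\varepsilon+n/N$.

Put $\zeta_0=L\ln|\mathcal D|/n+s(L)$. Collecting the terms, the gap is at most

$$4\kappa\phi+\kappa(2s(L))^{1/4}+6\sqrt{\zeta_0+\tau+\kappa(2\varepsilon+n/N)}+6\kappa\sqrt{\zeta_0+2\varepsilon+n/N}.$$

By subadditivity of the square root, this is at most

$$\mathcal E+10\sqrt\tau+4\kappa k/N.\tag{10}$$

$\blacksquare$

## Appendix B: Proof of Theorem 2

Take $W^{(1)},\dots,W^{(L)}\in\mathcal W$ with identification probability $s$. Form $L$ groups of $m=\lfloor N/L\rfloor$ files, and give group $l$ the history law $W^{(l)}$. Choose a uniform set $I$ of $L/\kappa$ groups. Files in these groups have popularity $\kappa/N$, and files in the other groups have popularity $0$. The fewer than $L$ leftover files have popularity $1/N$ and history law $W^{(1)}$.

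*Any policy.* The histories are independent of $I$. Given the fresh requests, $I$ is uniform among the sets containing the requested groups. The posterior mean $\bar p$ therefore exceeds $1/N$ only on those groups, of which there are at most $n$. Hence $\mathrm{TV}(\bar p,u)\le nm\kappa/N\le\kappa n/L$. Averaged over $I$, the loss is at least

$$V(u)-\kappa n/L.\tag{11}$$

*A label-blind policy that knows $I$.* Decode each history $x$ independently, reporting group $l$ with probability $W^{(l)}(x)/\sum_jW^{(j)}(x)$. The matrix of transitions from true to reported groups is symmetric, and hence doubly stochastic. By the Cauchy–Schwarz inequality, its mean diagonal entry satisfies

$$s'=\frac1L\sum_x\frac{\sum_lW^{(l)}(x)^2}{\sum_lW^{(l)}(x)}\ge\Big(\frac1L\sum_x\max_lW^{(l)}(x)\Big)^2=s^2.$$

Let $O$ be the set of files reported to lie in a group of $I$, and let $p(O)$ be their total popularity. Put $h=s^2+(1-s^2)/\kappa$. Averaging over $I$ gives

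$$\mathbb E\,p(O)\ge\frac{mL}N\Big[s'+(1-s')\frac{L/\kappa-1}{L-1}\Big]\ge h-\frac1L-\frac LN.$$

Given $I$, the size $|O|$ is a sum of $N$ independent indicators. By double stochasticity, its mean is within $L$ of $N/\kappa$. Add or remove uniformly chosen files to obtain a set $O'$ of size exactly $N/\kappa$. The expected number of changes is at most $L+\sqrt N/2$, so

$$\mathbb E\,p(O')\ge h-d,\qquad d=\frac1L+\frac{(1+\kappa)L}N+\frac\kappa{2\sqrt N}.$$

The profile $p'=(1-s^2)u+s^2p^\circ$ puts mass $h$ on the support of $p^\circ$. Take a placement optimal for $p'$, arranged so that its smallest entries lie on that support. Let $\bar v_1\le\bar v_0$ be its mean entries on and off the support. Permute it uniformly at random, subject to mapping the support onto $O'$. The resulting policy is label-blind, and its average loss is

$$\bar v_0-(\bar v_0-\bar v_1)\,\mathbb E\,p(O')\le V(p')+d.$$

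Comparing with (11), every policy has gap at least $\Gamma(s^2)-\kappa n/L-d$ for some $I$. Since $2/\sqrt N\le1/L+L/N$ and $\kappa\ge2$, we have $\kappa n/L+d\le2\kappa(n/L+L/N)$. Letting $s\to s(L)$ completes the proof. $\blacksquare$

## Appendix C: Proof of Theorem 4

We combine the short-memory argument of [24] with the device of revealing a few coordinates [25]. Entropy is denoted by $\mathrm{Ent}$.

*Step 1: The remote past carries little information.* A nonnegative integer variable with mean $x$ has entropy at most $\ln(1+x)+x\ln(1+1/x)\le2\sqrt x$. Fix a slot $j$. The counts in slots $j+1,\dots,j+a-1$ thus have total entropy at most $2Na\sqrt b$.

Let $Y$ be the array of counts in slots $j+a,\dots,j+H$. Berbee's lemma [26] provides a copy $Y^*$ of $Y$ that is independent of $Y_{\le j}$ and satisfies $\Pr\{Y^*\ne Y\}\le\beta(a)$. Then

$$I(Y_{\le j};Y)=\mathrm{Ent}(Y^*\mid Y_{\le j})-\mathrm{Ent}(Y\mid Y_{\le j})\le\mathrm{Ent}(Y^*\mid Y).$$

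Given $Y$, each entry $Y^*_{i,t}$ is determined by $(Y^*_{i,t}+1)\mathbf 1\{Y^*\ne Y\}$. By the Cauchy–Schwarz inequality, this variable has mean at most $(b+2)\sqrt{\beta(a)}$. Summing the entropies over all entries gives

$$I(Y_{\le j};Y_{j+1},\dots,Y_{j+H})\le NH\chi,\qquad\chi=2\sqrt{b+2}\,\Big(\frac aH+\beta(a)^{1/4}\Big).\tag{12}$$

For independent files, apply the argument to each file and add the mutual informations.

Let $X^t=(Y_{t-H},\dots,Y_{t-1})$ be the window, and put $\iota_t=I(Y_{<t-H};Y_t\mid X^t)$. Conditioning reduces entropy, so for $j<t\le j+H$,

$$\iota_t\le I(Y_{\le j};Y_t\mid Y_{j+1},\dots,Y_{t-1}).$$

By the chain rule and (12), the average of $\iota_t$ over any $H$ consecutive slots is at most $N\chi$.

*Step 2: From the whole library to single files.* Fix $t>H$ and $\delta\in(0,1]$. Expand $\iota_t$ by the chain rule over files, and consider the first $\lceil\delta N\rceil$ terms. There is $k\le\delta N$ such that, with $\mathcal A$ generated by $X^t$ and $Y_{1,t},\dots,Y_{k,t}$,

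$$I(Y_{<t-H};Y_{i,t}\mid\mathcal A)\le\frac{\iota_t}{\delta N}\tag{13}$$

for $i=k+1$. By label symmetry, (13) holds for every $i>k$.

Let $\mathcal A'$ be generated by $\mathcal A$ and $Y_{<t-H}$. Put $\bar p=\mathbb E[p(t)\mid\mathcal A]$ and $\bar p'=\mathbb E[p(t)\mid\mathcal A']$. For $i>k$, let $q$ and $q'$ be the laws of $Y_{i,t}$ given $\mathcal A$ and $\mathcal A'$. Their means are $r\bar p_i$ and $r\bar p_i'$, and their second moments are at most $b+b^2$. Using the Cauchy–Schwarz inequality and $\sum(\sqrt{q'}-\sqrt q)^2\le D(q'\|q)$,

$$r|\bar p_i'-\bar p_i|\le2\sqrt{(b+b^2)\,D(q'\|q)}.$$

Each file $i\le k$ contributes at most $\kappa/N$ to $\|\bar p'-\bar p\|_1$. Since $V$ is concave and Lipschitz, (13) gives

$$\mathcal T_t^*\ge\mathbb EV(\bar p')\ge\mathbb EV(\bar p)-\kappa\delta-2\kappa\sqrt{\frac{(1+1/b)\,\iota_t}{\delta N}}.\tag{14}$$

*Step 3: Comparison with the algorithm.* The quantity $\mathbb EV(\bar p)$ is the loss of a competitor that sees the window and the current counts of files $1,\dots,k$. By symmetry, we may draw the workload and then rename its files by an independent uniform permutation $\sigma$. Condition on the workload before renaming. A competitor that knows $\sigma(1),\dots,\sigma(k)$ can simulate those $k$ counts, so (10) applies with $\tau=0$.

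Requests after the first $n$ are independent of the chosen placement given the workload. The first $n$ requests add at most $n/r$ to the loss. Hence

$$\mathcal T_t\le\mathbb EV(\bar p)+\mathcal E+4\kappa\delta+n/r.$$

Subtract (14), average over $t$, and apply Step 1 with Jensen's inequality. The long-run gap is at most

$$\mathcal E+\frac{\kappa n}{bN}+5\kappa\delta+2\kappa\sqrt{(1+1/b)\chi/\delta}.$$

Choose $\delta=((1+1/b)\chi)^{1/3}$. If this exceeds $1$, the claimed bound is trivial. $\blacksquare$
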